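# Cascade ad auctions and type-independent ranges: a tight bound for VCG-based mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VCG mechanism for sponsored search needs exact welfare maximization, and the standard way to afford it is to maximize over a restricted *range* of allocations. For the cascade model with ad- and position-dependent externalities, Farina and Gatti conjectured that the range given by any fixed order of the ads retains half of the optimal welfare. We refute the conjecture and determine what fixed ranges can achieve. Consider polynomial-time algorithms, deterministic or randomized, that leave no empty slot above an ad and whose range may depend on the $K$ slots but not on the ads' values or continuation probabilities. Unless NP has circuits of size $n^{O(\log n)}$, their best approximation ratio is $\Theta(\log\log K/\log K)$, although constant ratios are attainable without the range restriction. The SORTED-ADS algorithm attains this bound with $O(N^2)$ orders of the $N$ ads. Under the same assumptions on empty slots and on NP, the impossibility extends to all polynomial-time deterministic truthful mechanisms for a bidder who owns the ads, reports both parameters, and pays an amount determined by the report.

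## 1 Introduction

A sponsored search auction chooses which ads to show next to the results of a query, in what order, and at what prices. Its designer needs a realistic model of the user and a mechanism that rewards honest bids. These needs can conflict, because the Vickrey–Clarke–Groves (VCG) mechanism requires an exact solution of the allocation problem that the user model creates.

In the *cascade* model, a user reads from the top and may leave after any ad (Craswell et al. 2008). When leaving depends only on the ad, an optimal allocation can be found efficiently (Aggarwal et al. 2008; Kempe and Mahdian 2008). In the *ad/position-dependent cascade* (APDC), leaving also depends on the slot. Kempe and Mahdian gave a constant-factor approximation and a quasi-polynomial approximation scheme for this model, whose allocation problem has been conjectured to be NP-hard. Gatti and Rocco (2013) gave further exact and approximate algorithms. Gatti et al. (2016) studied richer models.

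An approximation algorithm can be paired with VCG-like payments when it is *maximal in its range*, that is, exactly optimal over a fixed set of allocations (Nisan and Ronen 2007). Farina and Gatti (2016; 2017) brought this approach to the APDC. Their SORTED-ADS algorithm fixes some orders of the ads and finds the best allocation consistent with one of them. They proved that every order gives ratio $1/2$ when all slots have the same factorized prominence, and in the 2016 paper they conjectured this for arbitrary slots. More recently, Jiang, Gao and Cai (2026) and Liu et al. (2026) obtained ratio $1/2$, with truthfulness in expectation, in a related cascade model. They use lotteries built from publicly known click probabilities.

Lower bounds for ranges are known for public projects and combinatorial auctions (Papadimitriou, Schapira and Singer 2008; Buchfuhrer et al. 2010; Daniely, Schapira and Shahaf 2015). These proofs find a set of items that the range shatters and embed a hard problem in it, giving no value to the other items. In a cascade, every displayed ad affects all those below it, so the other ads cannot be ignored.

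**Original contributions.** We show that the conjecture fails with 20 slots, and that even $2^{K^{1/5}}$ orders give a ratio of only $O(\log\log K/\log K)$. Our main result extends this bound from orders to every tractable range that is independent of the ads' values and continuation probabilities (Theorem 1). It assumes that NP has no circuits of size $n^{O(\log n)}$ and that no slot above an ad is left empty. The range may be tailored to the slots in any way. The proof shows that every sufficiently accurate range contains *globally optimal* allocations for a family of auctions that encodes PARTITION. A new choice of orders makes SORTED-ADS match the bound (Theorem 2). Hence the algorithm is asymptotically optimal in its class, with a ratio that tends to zero.

## 2 Problem formulation

We use the model of Farina and Gatti (2016). It has the following elements, with all numbers rational and written in binary:

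- $\mathcal A=\{1,\dots,N\}$ is the set of ads, and $1,\dots,K$ are the slots from top to bottom, with $K\le N$.
- Ad $a$ has a value $\bar v_a\ge0$ (its quality times its value per click) and a continuation probability $c_a\in[0,1]$. The pair $(\bar v_a,c_a)$ is its *type*, and a *profile* $\mathbf t$ lists all types.
- Slot $s$ has a factorized prominence $\lambda_s\in[0,1]$, with $\lambda_K=0$, and a prominence $\Lambda_s=\prod_{r<s}\lambda_r$.
- An *allocation* $\theta=(a_1,\dots,a_k)$ shows $k\le K$ distinct ads in slots $1,\dots,k$. As in SORTED-ADS, no slot above an ad is empty. We also view $\theta$ as the set of pairs $(s,a_s)$.

The social welfare is
$$\mathrm{SW}_{\mathbf t}(\theta)=\sum_{s\le k}\bar v_{a_s}\Lambda_s\prod_{r<s}c_{a_r},$$
and OPT is its maximum. An algorithm has *ratio* $\alpha$ if its expected welfare is always at least $\alpha\cdot\mathrm{OPT}$.

**Definition 1.** An allocation function $f$ has a *type-independent range* if, for each $N$, $K$ and $\lambda$, there is a set of allocations over which $f(\mathbf t)$ maximizes $\mathrm{SW}_{\mathbf t}$ for every $\mathbf t$.

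**Definition 2.** An allocation function $f$ is *weakly monotone* if, for each $N$, $K$ and $\lambda$ and all profiles $\mathbf t,\mathbf t'$,
$$\mathrm{SW}_{\mathbf t'}(f(\mathbf t'))-\mathrm{SW}_{\mathbf t'}(f(\mathbf t))\ \ge\ \mathrm{SW}_{\mathbf t}(f(\mathbf t'))-\mathrm{SW}_{\mathbf t}(f(\mathbf t)).$$

A randomized algorithm has either property if it has it for every outcome of its coins. Definition 1 implies Definition 2, since the left side is then nonnegative and the right side nonpositive.

In Farina and Gatti's setting only values are reported, so a range there could also depend on the $c_a$. Definition 1 is narrower in this respect. It is the appropriate notion when bidders also supply the $c_a$. It covers both of their allocation algorithms, COLORED-ADS with random colorings and SORTED-ADS with random orders.

## 3 Inefficiency of type-independent ranges

All proofs are in the Appendix.

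### 3.1 SORTED-ADS analysis

An allocation is *consistent* with an order of $\mathcal A$ if it is a subsequence of that order. SORTED-ADS finds the best such allocation in $O(NK)$ time per order.

**Lemma 1.** *Let $N=K$ and all $c_a=1$. There are prominences under which, for every order, some values make the ratio of SORTED-ADS at most $1/\sum_{i<K}\binom{2i}{i}^2 16^{-i}$. This quantity is below $1/2$ for $K\ge20$ and is asymptotic to $\pi/\ln K$.*

The remaining bounds use one family of slots. Throughout, $L$ is a sufficiently large integer. The slots form $L$ consecutive *pages*, and page $j$ has $n_j$ slots, where
$$P_1=1,\qquad P_{j+1}=\frac{P_j}{L+j},\qquad n_j=\frac{L^L}{P_j^2},\qquad K=\sum_j n_j .$$
The last slot of page $j<L$ has $\lambda_s=1/(L+j)$. Every slot of page $j$ other than its last has $\lambda_s=1-\mu_j$, where $\mu_j=K^{-10j}$. Thus $P_j/2\le\Lambda_s\le P_j$ on page $j$. Also $L^L\le K\le L^{4L}$, which gives
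$$n_1\ge K^{1/4},\qquad 1/L\le 4\ln\ln K/\ln K .$$

A *test profile* is drawn by choosing uniformly random disjoint sets $S_1,\dots,S_L\subseteq\mathcal A$ with $|S_j|=n_j$. Ads in $S_j$ have type $(1/(n_jP_j),\,1)$, and all other ads have type $(0,0)$. Showing each $S_j$ on page $j$ proves $\mathrm{OPT}\ge L/2$.

**Lemma 2.** *On these slots, let $N=K$ and all $c_a=1$. With at most $2^{K^{1/5}}$ orders, chosen in any way independent of the values, SORTED-ADS has ratio at most $14/L$.*

This bound is unconditional, and it allows the orders to depend on the continuation probabilities.

### 3.2 General analysis

**Theorem 1.** *Suppose that a polynomial-time algorithm, possibly randomized, is weakly monotone and has ratio at least $80\ln\ln K/\ln K$ for all large $K$. Then every problem in NP has circuits of size $n^{O(\log n)}$. In particular, this applies to every polynomial-time algorithm with a type-independent range.*

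The proof has four steps. Use the slots above, with
$$\nu=\lceil24\log_2K\rceil,\qquad N=K^{\nu+3}.$$
Call a deterministic $f$ *accurate* if it obtains welfare at least $7$ on a test profile with probability at least $1/L$.

Page $j$ of an allocation is *clean* if pages $1,\dots,j$ are completely filled with ads of $S=\bigcup_iS_i$. Let $\Pi$ be the random set of pairs $(s,a)$ on the clean pages of the output of $f$. A set $X$ of pairs is *frequent* if
$$\Pr[X\subseteq\Pi]\ge(K^2N)^{-|X|}.$$

A *frame* of size $m$ consists of:

- two pages $A<B$;
- slots $r_1>u_1>r_2>u_2>\dots>r_m>u_m$ on page $A$ and slots $\ell_1>\dots>\ell_m$ on page $B$, none of them last on its page;
- distinct ads $\alpha_1,\dots,\alpha_m$ (*anchors*) and $a_1,\dots,a_m$ (*items*).

For $Z\subseteq[m]=\{1,\dots,m\}$, let
$$X_Z=\{(r_i,\alpha_i):i\in[m]\}\cup\{(u_i,a_i):i\notin Z\}\cup\{(\ell_i,a_i):i\in Z\}.$$
The first step finds items that the range can move independently between an upper and a lower slot.

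**Lemma 3.** *If $f$ is accurate, there is a frame of size $m=\lfloor K^{1/25}\rfloor$ for which every $X_Z$ is frequent.*

The second step controls the remaining slots. Given a coloring $\sigma:\mathcal A\to[K]$, an allocation *realizes* $Z$ if it contains $X_Z$ and shows an ad of color $s$ in every other slot $s$ of pages $1,\dots,B$. A set $\mathcal R$ of allocations *shatters* $I\subseteq[m]$ if each subset of $I$ equals $Z\cap I$ for some $Z$ realized by a member of $\mathcal R$.

**Lemma 4.** *For the frame of Lemma 3, there is a coloring under which the outputs of $f$ on test profiles shatter a set $I$ with $|I|\ge m/10$.*

The third step designs one type for each color. Identify a type with the map $g(x)=\bar v+cx$. Let $K'$ be the last slot of page $B$, and let $\xi=(1+1/K)/(L+B)$. A sequence of types $g_1,\dots,g_{K'}$ has *levels*
$$x_{K'}=\xi,\qquad x_{s-1}=\lambda_{s-1}\,g_s(x_s).$$
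Its *output* at slot $s$ is $g_s(x_s)$, and its *value* is $g_1(x_1)$. The value is the welfare of the sequence when everything below slot $K'$ is worth $\xi$.

**Lemma 5.** *For every frame, one can compute in $\mathrm{poly}(K)$ time a sequence $g^*$ of types, with levels $x^*_s\in[0,1]$, such that:*

*(a) Each anchor type $g^*_{r_i}$ occurs once. Among sequences made from the types of $g^*$ that use each anchor type at most once, $g^*$ is the unique one of maximum value.*

*(b) $x^*_{u_i}=x^*_{\ell_i}$ and $g^*_{u_i}=g^*_{\ell_i}$, and this type occurs in no other slot.*

*(c) Every type has positive intercept and satisfies $g(1)\le1/(1-\mu_A)$. The slope is zero in slot $K'$ and positive elsewhere.*

The last step perturbs these types so that the choice of $Z$ becomes a hard problem.

**Lemma 6.** *Fix a frame and a coloring, and let $\mathcal R$ shatter $I$. Let $w_1,\dots,w_m<2^K$ be nonnegative integers that vanish outside $I$ and sum to $2H$, for an integer $H\ge1$. From the frame, the coloring and $w$, one can compute in $\mathrm{poly}(N)$ time a profile with $O(K)$ distinct types, of $\mathrm{poly}(K)$ bits each, such that:*

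*(a) $\mathcal R$ contains an allocation that is optimal among all allocations.*

*(b) If some subset of the $w_i$ sums to $H$, then in every optimal allocation the set $\{i: a_i\text{ is not in slot }u_i\}$ has weight $H$.*

Part (a) lets the argument apply to an unknown range: whatever else the range contains, maximizing over it solves the auction exactly. Taking $\mathcal R$ to be all allocations also shows that the allocation problem itself is NP-hard.

**Corollary 1.** *Let one bidder own all the ads, report their types, and pay an amount determined by the report. Unless NP has circuits of size $n^{O(\log n)}$, no polynomial-time truthful mechanism has ratio $80\ln\ln K/\ln K$ for all large $K$. This holds for deterministic mechanisms and for distributions over them.*

Single-bidder hardness of this kind was obtained for public projects by Buchfuhrer, Schapira and Singer (2010).

## 4 Algorithms

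### 4.1 SORTED-ADS with hashed orders

Let $\beta\ge2$ be the least integer with $\beta^\beta\ge K$, so that $\beta=\Theta(\log K/\log\log K)$. Let $p$ be the power of two in $[4\beta,8\beta)$. Let $\mathbb F$ be the smallest field of characteristic two with at least $\max(N,p)$ elements, and identify the ads with distinct elements of $\mathbb F$.

> **Algorithm 1.**
> 1. For each $(x,y)\in\mathbb F^2$, give ad $a$ the label $\chi(a)\in[p]$ encoded by the first $\log_2p$ bits of $xa+y$.
> 2. Order the ads by label, breaking ties by index, and run SORTED-ADS on this order.
> 3. Return the best allocation found over all $(x,y)$.

**Theorem 2.** *Algorithm 1 uses $O(N^2)$ orders, which depend only on $N$ and $K$, and has ratio at least $1/(32\beta)=\Omega(\log\log K/\log K)$. A single uniformly random order gives the same ratio in expectation.*

The range of Algorithm 1 is type-independent, so Theorems 1 and 2 match up to a constant factor. When bidders report values only, VCG-like payments make the algorithm truthful, even if each bidder owns several ads. In the setting of Corollary 1 it is truthful with no payments.

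## 5 Conclusions and future work

We studied polynomial-time algorithms for the APDC that have a type-independent range and leave no empty slot above an ad. Unless NP has circuits of size $n^{O(\log n)}$, their best ratio is $\Theta(\log\log K/\log K)$, and SORTED-ADS attains it. The bound is asymptotic, and its proof uses $K^{\Theta(\log K)}$ ads. It does not conflict with the accuracy that Farina and Gatti measured on real-world settings with ten slots.

Theorem 1 does not cover ranges tailored to public continuation probabilities, or ranges that use empty slots as spacers. Corollary 1 does not cover truthfulness in expectation, or payments that depend on observed clicks. These are the natural next questions, together with weakening the assumption to $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

## Appendix

We use four classical facts.

- **Hoeffding.** For a uniformly random $n$-subset $S$ of an $N$-set and a fixed subset $U$, we have $\Pr[\,|S\cap U|/n\ge|U|/N+x\,]\le e^{-2nx^2}$ for $x\ge0$.
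- **Erdős–Szekeres.** Any sequence of $n$ distinct numbers has a monotone subsequence of length at least $\sqrt n$.
- **Sauer–Shelah.** A family of more than $\sum_{i\le d}\binom mi$ subsets of $[m]$ induces all subsets on some set of $d+1$ elements.
- **Karp.** PARTITION, which asks whether given positive integers can be split into two parts of equal sum, is NP-complete.

### A Inefficiency of type-independent ranges

#### A.1 SORTED-ADS analysis

**Proof of Lemma 1.** Let $b_i=\binom{2i}i4^{-i}$, a decreasing sequence with $b_0=1$. Set $\Lambda_s=b_{s-1}$, and give value $b_{i-1}$ to the $i$-th ad from the end of the order.

In a consistent allocation of $k$ ads, the ad in slot $s$ has value at most $b_{k-s}$. The welfare is therefore at most $\sum_{s=1}^kb_{s-1}b_{k-s}$, which equals $1$ because $\sum_i b_ix^i=(1-x)^{-1/2}$.

Showing the ads in reverse order gives $\sum_{i<K}b_i^2$. For $K=20$ this sum exceeds $2.01$, and in general $b_i^2\sim1/(\pi i)$. ∎

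**Two estimates for test profiles.** At most $\min(n_i,n_j)$ ads of $S_i$ appear on page $j$. For $i\ne j$, they contribute at most
$$\frac{\min(n_i,n_j)\,P_j}{n_iP_i}=\min\Big(\frac{P_j}{P_i},\frac{P_i}{P_j}\Big)\le L^{-|i-j|}.$$
These terms sum to at most $2L/(L-1)\le3$. Writing $\theta_j$ for the set of ads on page $j$, we obtain
$$\mathrm{SW}(\theta)\le3+\sum_j\frac{|S_j\cap\theta_j|}{n_j}\le L+3. \tag{1}$$

Next, fix sets $U_1,\dots,U_L\subseteq\mathcal A$ such that no ad lies in more than two of them. Then
$$\Pr\Big[\sum_j\frac{|S_j\cap U_j|}{n_j}\ge3\Big]\le\delta:=Le^{-2n_1/L^2}. \tag{2}$$
Indeed $\sum_j|U_j|/N\le2$, so on this event some term exceeds its mean by at least $1/L$. Hoeffding's inequality and a union bound give (2).

**Proof of Lemma 2.** For $N=K$, every ad of a test profile has $c_a=1$. The pages of a consistent allocation lie in $L$ disjoint intervals that partition the order, and there are at most $(K+1)^L$ such partitions per order.

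By (1) and (2), some consistent allocation reaches welfare $6$ with probability at most $2^{K^{1/5}}(K+1)^L\delta\le1/(L+3)$. The expected welfare is thus at most $7$, while $\mathrm{OPT}\ge L/2$. ∎

#### A.2 General analysis

**Proof of Lemma 3.** The counting below adapts the splitting arguments of Alon et al. (1997) and Mendelson and Vershynin (2003) to the three-valued shattering of Daniely, Schapira and Shahaf (2015).

Let $E_0$ be the event that $f$ obtains welfare at least $7$ and every subset of $\Pi$ is frequent. There are at most $(KN)^k$ sets of $k$ pairs. Hence $\Pi$ has an infrequent subset with probability at most $\sum_{k\ge1}K^{-k}$, and $\Pr[E_0]\ge1/(2L)$.

Pages below the first page that is not clean contribute no welfare. The derivation of (1) therefore gives, on $E_0$,
$$\sum_{j\text{ clean}}\frac{|S_j\cap\theta_j|}{n_j}\ge7-3-1=3 .$$

*Splitting an event.* Let $E\subseteq E_0$ have probability greater than $2\delta$. Call a pair *likely* if it belongs to $\Pi$ with probability at least $1/(2KN)$ given $E$. Given $E$, with probability at least $1/2$ all pairs of $\Pi$ are likely. Let $U_j$ be the set of ads that have a likely pair on page $j$. Then the event in (2) has probability greater than $\delta$. Consequently, some ad has likely pairs on three different pages.

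*Counting boxes.* A *box* is a set of ads together with, for each of them, three slots on different pages. An event $E$ *covers* a box if every choice of one slot per ad is contained in $\Pi$ for some outcome in $E$. We claim that an event $E\subseteq E_0$ with $\Pr[E]>2\delta(2KN)^k$ covers at least $(3/2)^k$ boxes.

For $k=0$, take the empty box. For $k>0$, take an ad $a$ with likely pairs $(s_1,a),(s_2,a),(s_3,a)$ on different pages, and let $E_i=E\cap\{(s_i,a)\in\Pi\}$. By induction, each $E_i$ covers at least $(3/2)^{k-1}$ boxes. None of these involves $a$, whose slot is fixed on $E_i$.

All these boxes are covered by $E$. A box covered by all three $E_i$ yields a second box covered by $E$, obtained by adding $a$ with the slots $s_1,s_2,s_3$. So $E$ covers at least half the sum of the three counts, which proves the claim.

The claim applies to $E_0$ with $k=\lfloor n_1/(L^2\ln(2KN))\rfloor$. At most $(NK^3+1)^d$ boxes have $d$ ads or fewer. Since $n_1\ge K^{1/4}$, and $L$ and $\ln N$ are polylogarithmic in $K$, the event $E_0$ covers a box with at least $L^3K^{1/5}$ ads.

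*Extracting the frame.* At least $K^{1/5}$ of these ads use the same three pages. Their slots are all distinct, since any two choices for different ads occur in one allocation.

List these ads by their slot on the first of the three pages. Two applications of Erdős–Szekeres leave at least $K^{1/20}\ge2m+1$ ads whose slots are monotone on all three pages. Two of the pages, $A<B$, have the same direction.

List $2m+1$ of these ads from the bottom up. Discard the lowest, and call the others $\alpha_1,a_1,\dots,\alpha_m,a_m$. Their slots form a frame. Each $X_Z$ is contained in $\Pi$ for some outcome in $E_0$, so it is frequent. ∎

**Proof of Lemma 4.** We use a second moment computation of the kind behind the spread lemma (Alweiss et al. 2021; Mossel et al. 2022). All ads of $\Pi$ lie in $S$, a uniformly random $K$-subset of $\mathcal A$. Hence every set $X$ of pairs satisfies
$$\Pr[X\subseteq\Pi]\le(K/N)^{|X|}. \tag{3}$$

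Fix a nonempty $Z$. Let $Y$ and $Y'$ be independent copies of $\Pi\setminus X_Z$ conditioned on $X_Z\subseteq\Pi$. As $X_Z$ is frequent and has $2m$ pairs, (3) gives, for every fixed $Y'$,
$$\Pr[\,|Y\cap Y'|\ge k\,]\le\binom Kk\Big(\frac KN\Big)^{2m+k}(K^2N)^{2m}\le K^{6m}\Big(\frac{K^2}N\Big)^k .$$
Since $N=K^{\nu+3}$, it follows that
$$\mathbb E\,K^{|Y\cap Y'|}\le K^{6m/\nu}+\sum_{k>6m/\nu}K^{6m-\nu k}\le2^{m/4}+2 .$$

Color the ads independently and uniformly, and put
$$\Psi(\sigma)=\mathbb E_Y\big[K^{|Y|}\,\mathbf 1\{\sigma(a)=s\text{ for all }(s,a)\in Y\}\big].$$
Then $\mathbb E\Psi=1$. A coloring agrees with both $Y$ and $Y'$ with probability either $0$ or $K^{-|Y\cup Y'|}$, so $\mathbb E\Psi^2\le\mathbb E\,K^{|Y\cap Y'|}$. By Cauchy–Schwarz,
$$\Pr[\Psi>0]\ge1/(2^{m/4}+2).$$

If $\Psi>0$, some output of $f$ has $X_Z\subseteq\Pi$, and all other pairs of $\Pi$ agree with $\sigma$. Since $Z$ is nonempty, page $B$ of this output is clean, so the output realizes $Z$.

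By averaging, some coloring has at least $(2^m-1)/(2^{m/4}+2)\ge2^{m/2}$ realized sets. As $\sum_{i\le m/10}\binom mi\le2^{0.47m}$, Sauer–Shelah gives $I$. ∎

**Proof of Lemma 5.** Put
$$\mu=\mu_A,\qquad\Delta=4K\mu,\qquad\varepsilon=\mu_B^2,\qquad\xi'=\frac1{L+B-1/2}>\xi .$$
The *deficit* of a level or an output $x$ is $1-x$. We use three kinds of types:

- the *reset* type $\rho(x)=1-\Delta+\varepsilon x$;
- the *stop* type, which is the constant $\rho(\xi')$;
- types $G_{z,k}$, for $0<z<1$ and $k\ge1$, defined by
$$(1-\mu)\,G_{z,k}(1-y)=1-\frac{y+kz^2}{(1+kz)^2}.$$

Distinct pairs $(z,k)$ give distinct types. For $y>0$ we have the identity
$$\frac{y+kz^2}{(1+kz)^2}=\frac y{1+ky}+\frac{k(y-z)^2}{(1+kz)^2(1+ky)}. \tag{4}$$
We call $G_{z,1}$ a *filler*, and we say that $G_{z,k}$ is *tangent* at deficit $z$.

Build $g^*$ from slot $K'$ upward, writing $y$ for the deficit of the current level:

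- Slot $K'$ gets the stop type.
- The last slot of each page above $B$, and every slot above page $A$, gets the reset type.
- Slot $r_i$ gets $G_{y,k_i}$, with $k_i$ chosen below.
- Every other slot gets $G_{y,1}$.

*Pages $j$ with $A<j\le B$.* Let $y^j_h$ be the deficit of the level $h$ slots above the last slot of page $j$. Then
$$y^j_1=\mu_j+(1-\mu_j)(\Delta-\varepsilon x),\qquad y^j_{h+1}=\mu_j+(1-\mu_j)\,\frac{y^j_h/(1+y^j_h)-\mu}{1-\mu},$$
where $x\in[0,1]$ is $\xi'$ for $j=B$ and the level of the last slot otherwise.

Recall that $\mu\le K^{-10}$ and $\mu_j\le\mu K^{-10}$. Thus $y^j_1$ is within $\mu/K^2$ of $\Delta$. While $0\le y^j_h\le5K\mu$, the next term is within $31K^2\mu^2+2\mu_j\le\mu/K^2$ of $y^j_h-\mu$. By induction,
$$\big|y^j_h-\Delta+(h-1)\mu\big|\le\mu/K\qquad(1\le h<n_j). \tag{5}$$

For $j<B$ we have $y^j_1>y^B_1$, because $\varepsilon$ is much smaller than $\mu_j-\mu_B$. The recurrence is increasing in both $y^j_h$ and $\mu_j$, so $y^j_h>y^B_h$ for all $h<n_j$. Together with (5), this shows that the fillers of page $B$ are distinct and occur on none of the other pages below $A$.

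*Page $A$.* Call the reciprocal of a level's deficit the *clock*. After the top slot of page $A$, define the *exit clock* as if the page continued. It is a strictly increasing function of that slot's output. By (4), on page $A$ the type $G_{z,k}$ keeps the deficit positive and advances the clock by at most $k$. Equality holds exactly when the type is tangent.

Let $u_0$ be the slot just above the last slot of page $A$, and let $z_0$ be its deficit. Then $\Delta+\mu/2\le z_0\le\Delta+\mu$. For $i\ge1$, let $z_i$ be the deficit at $\ell_i$.

By (5), the sequence $z_0,z_1,\dots,z_m$ lies in $[3K\mu,5K\mu]$ and decreases by at least $\mu/3$ at each step. Its reciprocals therefore increase by at least $1/(75K^2\mu)\ge2K$. Set
$$k_i=\frac1{z_i}-\frac1{z_{i-1}}-(u_{i-1}-u_i-1)\ge2 .$$
Then the deficit at $u_i$ is $z_i$. The clock strictly increases on page $A$, so (b) follows.

*Bounds on the types.* The clock of $g^*$ never exceeds $1/(3K\mu)+K$, so all tangent points lie in $[2K\mu,5K\mu]$. For an anchor, $1+kz$ is the ratio of two consecutive deficits. Hence $1+2K\mu\le1+kz\le5/2$ for every $G_{z,k}$ in use, and its slope lies in $[4/25,1)$. The rest of (c) is immediate from the definitions.

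Every type satisfies $g(x)\le\max(1,x)/(1-\mu)$. All outputs of any sequence are therefore at most $1+2K\mu$. Those of $g^*$ are at least $1-5K\mu$, and its levels lie in $[0,1]$.

Below page $A$, each deficit arises from at most $K$ fractional-linear maps with coefficients of $O(L\log K)$ bits. On page $A$, each clock above the last slot differs from some $1/z_i$ by an integer. Thus everything is computable in $\mathrm{poly}(K)$ time.

*Best types at the levels of $g^*$.* We record two facts.

(i) In a slot where $g^*$ uses reset or stop, that type gives a strictly larger output at $x^*_s$ than any other type. Indeed, the level has deficit $y\ge K^{10}\mu$, so each $G_{z,k}$ has output deficit at least $4y/25-\mu>\Delta$. Reset beats stop exactly when the level exceeds $\xi'$. This holds in all these slots except $K'$, because $(1-5K\mu)/(L+B-1)>\xi'$.

(ii) In a filler slot below page $A$, the tangent filler is strictly best among the non-anchor types. It beats the other fillers by (4). By (5), its output deficit is at most $\Delta-\mu/2$, whereas reset and stop leave at least $\Delta-\varepsilon$.

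We combine these facts with a simple comparison. If $x\le x^*_s$ and $g^*_s$ is strictly best at $x^*_s$ among the types considered, then
$$g(x)\le g(x^*_s)\le g^*_s(x^*_s). \tag{6}$$
Equality throughout forces $g=g^*_s$. For $s<K'$ it also forces $x=x^*_s$.

*Proof of (a).* Consider an admissible sequence whose exit clock on page $A$ is at least that of $g^*$, namely
$$1/z_0+(n_A-1)+\sum_i(k_i-1).$$
The clock at the last slot of page $A$ is at most $2$. A reset or stop on this page sets the clock to within $\varepsilon/\Delta^2<1/2$ of $1/z_0$.

The sequence must use reset or stop on page $A$, since $1/z_0>3$. Using either above the last slot loses at least $1/2$, and so does omitting an anchor from page $A$. Hence the sequence uses reset or stop exactly in the last slot of page $A$, and it uses every anchor on that page.

No anchor is therefore used lower down. By (i), (ii) and (6), the clock at $u_0$ is at most $1/z_0$, with equality only if the sequence agrees with $g^*$ below $u_0$. To reach the exit clock of $g^*$, this equality must hold and every later type on page $A$ must be tangent. The clock strictly increases, so each anchor must be used when its tangent point is reached. By induction, the sequence agrees with $g^*$ on page $A$.

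Thus every admissible sequence has output at most that of $g^*$ at the top of page $A$, with equality only if it agrees with $g^*$ on pages $A,\dots,B$. Applying (i) and (6) to the higher pages proves (a). ∎

**Proof of Lemma 6.** Take $g^*$ from Lemma 5, and let $V$ be its value. Let $Q\ge2$ be a common denominator, of $\mathrm{poly}(K)$ bits, of $\xi$, the $\lambda_s$ and the coefficients of $g^*$. Values of sequences are multiples of $Q^{-2K}$, so every other admissible sequence has value at most $V-Q^{-2K}$.

*The profile.* For $s<K'$, let $\omega_s>0$ be the product of the slopes of $g^*_1,\dots,g^*_s$ and of $\lambda_1,\dots,\lambda_{s-1}$. Let $\omega$ be the least $\omega_s$, and let $\kappa_i=\omega_{u_i}/\omega_{\ell_i}$. A page boundary separates $u_i$ from $\ell_i$, so $2\le\kappa_i\le1/\omega$. Define
$$\eta=\frac{\omega^2}{100K^2H^3Q^{2K}},\qquad b_i=\eta^2w_i,\qquad\gamma_i=1-\eta w_i+\frac{(\eta w_i)^2}2,$$
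$$e_i=-\frac{3\eta}\omega-\eta(1-\eta H)+\sum_{k<i}\kappa_kb_k\quad(1\le i\le m+1),\qquad h_i=\kappa_ib_i+(1-\gamma_i)e_i .$$
We have $\eta w_i/2\le1-\gamma_i\le\eta w_i$ and $-4\eta/\omega\le e_i\le-2\eta/\omega$. It follows that $-4\eta/\omega\le h_i\le0$.

Write $F_i=g^*_{u_i}$ and $\hat x_i=x^*_{u_i}$. The ads of the frame receive these types:

- Item $a_i$ gets $x\mapsto F_i(x+b_i/\omega_{\ell_i})$.
- Anchor $\alpha_1$ gets $x\mapsto g^*_{r_1}\big(x-3\eta/(\omega\,\omega_{r_1})\big)$.
- Anchor $\alpha_i$, for $i>1$, gets $g^*_{r_i}$.

Every other ad receives a type determined by its color $s$:

- If $s=u_i$, it gets the *substitute* type $x\mapsto F_i\big(\hat x_i+\gamma_i(x-\hat x_i)+h_i/\omega_{u_i}\big)$.
- If $s$ is some $r_i$, or $s>K'$, it gets $g^*_{K'}$.
- Otherwise it gets $g^*_s$.

Each type is derived from a *parent* type of $g^*$, and its coefficients differ from the parent's by at most $\zeta=\eta(2H+4/\omega^2)$. Parent intercepts are at least $1/Q$, and no slope is increased or made negative, so all the types are valid.

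Replace the ads of a sequence of at most $K$ ads by their parents, one at a time. Slopes are at most $1$ and levels at most $2K+1$, so the value changes by at most $4K^2\zeta<Q^{-2K}/4$ in total.

*Reduction to the pattern of $g^*$.* By the last estimate and Lemma 5(c), any allocation has level at most $\xi$ in slot $K'$. Its welfare is thus at most the value of its first $K'$ types. If it has fewer than $K'$ ads, we first pad it with the reset type.

The parents of these $K'$ types form an admissible sequence. If that sequence is not $g^*$, the welfare is less than $V-\frac34Q^{-2K}$. An allocation that realizes some $Z$ has parent sequence $g^*$ and a zero slope in slot $K'$, so its welfare exceeds $V-\frac14Q^{-2K}$. It therefore suffices to study sequences with parent sequence $g^*$.

*Deviations.* For such a sequence, define the *deviation* at slot $s<K'$ as $d=\omega_s(x_s-x^*_s)$. It is zero at slot $K'-1$, and the value of the sequence is $V$ plus the deviation after slot $1$. Unperturbed types preserve $d$, and $\alpha_1$ subtracts $3\eta/\omega$ from it. By Lemma 5(b), the only other changes occur in the slots $\ell_i$ and $u_i$:

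| Ad | In slot $\ell_i$ | In slot $u_i$ |
|---|---|---|
| type $F_i$ | $d$ | $d$ |
| item $a_i$ | $d+b_i$ | $d+\kappa_ib_i$ |
| substitute | $\gamma_id+h_i/\kappa_i$ | $\gamma_id+h_i$ |

Let $Z=\{i:a_i\text{ is not in slot }u_i\}$ and $w(Z)=\sum_{i\in Z}w_i$. All the maps in the table are increasing. For $d\ge0$, the substitute in $\ell_i$ is no better than $F_i$, because $h_i\le0$. Hence the deviation leaving page $B$ is at most $\eta^2w(Z)$.

On page $A$, track the quantity $D$, equal to $d-e_i$ on entering $u_i$ and to $d-e_{i+1}$ on leaving it. On entering $u_1$,
$$D\le\eta\big(1-\eta H+\eta w(Z)\big)\le2\eta .$$
In slot $u_i$, the item preserves $D$ and the substitute multiplies it by $\gamma_i$. The type $F_i$ subtracts $\kappa_ib_i\ge2\eta(1-\gamma_i)$, so it is no better than the substitute when $D\le2\eta$. The value is therefore at most
$$V+e_{m+1}+\eta\,\phi(Z),\qquad\phi(Z)=\big(1-\eta H+\eta w(Z)\big)\prod_{i\in Z}\gamma_i . \tag{7}$$

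An allocation that realizes $Z$ attains (7). For $i\in Z$ it shows the item in $\ell_i$ and the substitute in $u_i$. For $i\notin Z$ it shows $F_i$ in $\ell_i$ and the item in $u_i$. Since $\phi(Z)$ depends only on $Z\cap I$, and $\mathcal R$ shatters $I$, part (a) follows. It also follows that the set $Z$ of any optimal allocation maximizes $\phi$.

Finally, for $|x|\le1/50$ we have
$$|\ln(1-x+x^2/2)+x|\le|x|^3,\qquad|\ln(1+x)-x+x^2/2|\le|x|^3 .$$
Consequently,
$$\Big|\ln\phi(Z)+\eta H+\frac{\eta^2}2\big(w(Z)-H\big)^2\Big|\le9\eta^3H^3<\frac{\eta^2}{10}.$$
Any $Z$ with $w(Z)=H$ thus has larger $\phi$ than any $Z$ with $w(Z)\ne H$. This proves (b). ∎

For NP-hardness of the allocation problem, choose $L$ so that $K$ is polynomial in the length of the PARTITION instance and $n_1>2m$. Take any frame on pages $1$ and $2$, together with one further ad of each color. Then $N=K+2m$, the set of all allocations shatters $[m]$, and Lemma 6(b) is a polynomial-time reduction.

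**Proof of Theorem 1.** Consider PARTITION instances of bit length $n$ and even sum. Choose the least sufficiently large $L$ for which $K^{1/30}\ge n$. The bounds $L^L\le K\le L^{4L}$ give $K=n^{O(1)}$, and hence $N=n^{O(\log n)}$.

The algorithm has ratio at least $20/L$, so its expected welfare on a test profile is at least $10$. Fix its coins so that this remains true, and call the resulting function $f$. By (1), $f$ obtains welfare at least $7$ with probability at least $3/(L+3)\ge1/L$. Thus $f$ is accurate.

Lemmas 3 and 4 provide a frame, a coloring and a shattered set $I$ with $|I|\ge m/10\ge n$. These, and the coins that the algorithm reads, are hard-wired into the circuit.

Given an instance, place its integers on $I$, set the other $w_i$ to zero, and compute the profile $\mathbf t$ of Lemma 6. By part (a), there is a test profile $\mathbf t_0$ such that $f(\mathbf t_0)$ is optimal for $\mathbf t$.

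Let $Q_1$ be a common denominator, of $\mathrm{poly}(K)$ bits, of the $\lambda_s$ and the types in $\mathbf t$. Multiply all values by $(L+4)Q_1^{2K}$ to obtain a profile $\mathbf t'$. It has the same optimal allocations as $\mathbf t$, and every suboptimal allocation loses at least $L+4$. Weak monotonicity and (1) give
$$\mathrm{SW}_{\mathbf t'}(f(\mathbf t'))-\mathrm{SW}_{\mathbf t'}(f(\mathbf t_0))\ \ge\ -\mathrm{SW}_{\mathbf t_0}(f(\mathbf t_0))\ \ge\ -(L+3).$$
Hence $f(\mathbf t')$ is optimal. By Lemma 6(b), the instance is solvable exactly when the set read from $f(\mathbf t')$ has weight $H$.

This computation takes $\mathrm{poly}(N)$ time. So PARTITION, and with it every problem in NP, has circuits of size $n^{O(\log n)}$. ∎

**Proof of Corollary 1.** The bidder values $\theta$ at $\mathrm{SW}_{\mathbf t}(\theta)$. Add the constraint that a bidder with profile $\mathbf t$ does not gain by reporting $\mathbf t'$ to the reverse constraint. The payments cancel, leaving Definition 2, and Theorem 1 applies. ∎

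### B Algorithms

**Proof of Theorem 2.** There are $|\mathbb F|^2=O(N^2)$ orders. For uniformly random $(x,y)$, the labels are uniform and pairwise independent. A uniformly random order can likewise be generated from independent uniform labels with random tie-breaking. It suffices, in both cases, to exhibit a consistent allocation with expected welfare at least $\mathrm{OPT}/(4p)$.

Let $(a_1,a_2,\dots)$ be optimal. Following Kempe and Mahdian (2008), truncate it at the last index $k$ with $\prod_{s<k}c_{a_s}\ge1/2$. The later ads contribute at most $\mathrm{OPT}/2$, since moving them to the top would at least double their contribution. Hence
$$\sum_{s\le k}\Lambda_s\bar v_{a_s}\ge\frac{\mathrm{OPT}}2,\qquad\sum_{s\le k}(1-c_{a_s})\le1+\ln2\le2 .$$

For $s\le k$, let $j(s)$ be the least $j\ge1$ with $s\le\beta^j$. Then $j(s)\le\beta\le p$ and $\beta^{j(s)}\le\beta s$. *Select* $a_s$ if $\chi(a_s)=j(s)$, and show the selected ads in the given order.

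Condition on $a_s$ being selected, which has probability $1/p$. Every other $a_{s'}$ is still selected with probability $1/p$. Only ads with $s'\le\beta s$ can be shown above $a_s$, so their expected number is at most $\beta s/p\le s/4$. By Markov's inequality, $a_s$ is shown below slot $s$ with probability at most $1/4$.

The product of the continuation probabilities above $a_s$ is at least $1-\sum(1-c_{a_{s'}})$, where the sum runs over the other selected ads. This sum has expectation at most $2/p\le1/4$.

The conditional expected contribution of $a_s$ is therefore at least $(1-\frac14-\frac14)\Lambda_s\bar v_{a_s}$. Summing over $s\le k$ gives expected welfare at least
$$\frac1{2p}\cdot\frac{\mathrm{OPT}}2\ \ge\ \frac{\mathrm{OPT}}{32\beta}. \qquad ∎$$
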